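# A SHORT PROOF OF THE CONVERGENCE OF THE AUGMENTED LAGRANGIAN METHOD TO POSITIVE APPROXIMATE KKT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Fazzio, Schuverdt, and Secchin proved that, for continuously differentiable problems, every feasible accumulation point of the safeguarded augmented Lagrangian method is a positive approximate KKT (PAKKT) point. They deduced that such a point is KKT if it is PAKKT-regular or quasi-normal, and that under quasi-normality the associated multiplier estimates are bounded. We give a short, self-contained proof of these statements, with the original hypotheses and definitions. One identity controls both complementarity and the signs of large multipliers. Bounded multipliers, which account for most of the original proof, are handled by an orthogonality property of the multiplier of least norm.

**Key words.** augmented Lagrangian methods, global convergence, quasi-normality, sequential optimality conditions, least-norm multiplier

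**AMS subject classifications.** 90C46, 90C30, 65K05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$ be continuously differentiable. We study the problem

$$\text{(P)}\qquad \min_x f(x)\quad\text{subject to}\quad x\in X=\{x\mid h(x)=0,\ g(x)\le 0\}.$$

The safeguarded augmented Lagrangian method [9] computes approximate stationary points of

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\left(\Big\|h(x)+\frac\lambda\rho\Big\|_2^2+\Big\|\Big(g(x)+\frac\mu\rho\Big)_+\Big\|_2^2\right),\tag{1}$$

with $(\lambda,\mu)$ kept in a fixed box. Its feasible accumulation points need not satisfy the Karush–Kuhn–Tucker (KKT) conditions, so they are described by sequential optimality conditions.

Andreani, Fazzio, Schuverdt, and Secchin [2] introduced one such condition, PAKKT, in which the dominant multipliers must have the signs of their constraints. Their main theorem states that all feasible accumulation points of the method are PAKKT [2, Theorem 4.1]. Such a point is then KKT under their PAKKT-regular constraint qualification, and in particular under the quasi-normality condition of Hestenes [11]; see [2, Corollary 4.2]. Quasi-normality also bounds the multiplier estimates [2, Corollary 4.8], as Bueno, Haeser, and Rojas [10] first observed.

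Later work characterized the limit points of the method [3] and carried a modified PAKKT condition to manifolds [1]. Bounded multiplier estimates have also been obtained under relaxed quasi-normality and Polyak–Łojasiewicz conditions [4, 5, 12]. These boundedness results assume a constraint qualification, whereas the PAKKT theorem assumes none. The simplest earlier proof of the full theorem that we know is the one in [2].

Here we prove the three results of [2] just quoted in one short argument. We keep from [2] the distinction between bounded and unbounded multiplier estimates. In the bounded case, [2] passes to linearly independent gradients and constructs points in an intersection of cones. We show that the reduction is unnecessary, because the nonzero components of the least-norm multiplier are the derivatives of their constraints in a common direction. Selecting the least-norm multiplier to obtain sign information is an idea of Bertsekas and Ozdaglar [7]. The existence of multipliers with the proper signs at every KKT point is also known [2, 6]. Our contribution is the shorter argument, which uses none of these results.

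Section 2 contains the definitions and the only lemma. Section 3 states the method and proves the theorem. Section 4 compares the proof with earlier ones, and section 5 concludes.

**Notation.**

- We write $c=(h,g)$ and $y=(\lambda,\mu)$. The matrix $\nabla c(x)$ has columns $\nabla c_i(x)$.
- $L(x,y)=f(x)+y^tc(x)$ is the Lagrangian, so $\nabla_xL(x,y)=\nabla f(x)+\nabla c(x)y$.
- $\|\cdot\|$ is any fixed norm, while $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Euclidean and supremum norms.
- The positive part $v_+$ and the minimum of two vectors are taken componentwise. The subvector of $v$ with indices in $S$ is $v_S$.
- $\alpha_k\downarrow0$ means that $\alpha_k>0$ and $\alpha_k\to0$.

## 2. The positive approximate KKT condition

Fix $x^*\in X$ and define the closed cone

$$Y=\{(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+\mid \mu_j=0\text{ whenever }g_j(x^*)<0\}.$$

A *multiplier* at $x^*$ is a vector $y\in Y$ with $\nabla_xL(x^*,y)=0$, and $x^*$ is a *KKT point* if it has a multiplier. The next three definitions are those used in [2], written in our notation.

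**DEFINITION 2.1.** *The point $x^*$ is* PAKKT *if there are sequences $\{x^k\}\subset\mathbb R^n$ and $\{y^k=(\lambda^k,\mu^k)\}\subset\mathbb R^m\times\mathbb R^p_+$ such that*

$$x^k\to x^*,\qquad \nabla_xL(x^k,y^k)\to0,\qquad \min\{-g(x^k),\mu^k\}\to0,\tag{2}$$

*and, with $\delta_k=\|(1,y^k)\|_\infty$,*

$$y_i^kc_i(x^k)>0\ \text{ for all }k\quad\text{whenever}\quad\lim_k|y_i^k|/\delta_k>0.\tag{3}$$

The last condition in (2) is automatic if $x^k\to x^*$ and $y^k\in Y$. The limits in (3) will exist for all the sequences that we construct.

For $x\in\mathbb R^n$ and $\alpha,\beta\ge0$, let

$$K_+(x,\alpha,\beta)=\{\nabla c(x)y\mid y\in Y,\ \ y_ic_i(x)\ge\alpha\text{ whenever }|y_i|>\beta\|(1,y)\|_\infty\}.$$

Since $y_ic_i(x^*)=0$ for all $y\in Y$ and all $i$, the point $x^*$ is KKT exactly when $-\nabla f(x^*)\in K_+(x^*,0,0)$.

**DEFINITION 2.2.** *The point $x^*$ is* PAKKT-regular *if $K_+(x^*,0,0)$ contains every limit of vectors $\omega^k\in K_+(x^k,\alpha_k,\beta_k)$ with $x^k\to x^*$, $\alpha_k\downarrow0$, and $\beta_k\downarrow0$.*

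**DEFINITION 2.3.** *The point $x^*$ is* quasi-normal *if there is no nonzero $u\in Y$ such that $\nabla c(x^*)u=0$ and every neighborhood of $x^*$ contains a point $x$ with $u_ic_i(x)>0$ for all $i$ with $u_i\ne0$.*

We first give a direct proof of the statement of [2, Lemma 2.6].

**LEMMA 2.4.** *If $x^*$ is KKT, then it is PAKKT.*

*Proof.* The set of multipliers is nonempty and closed, so it has an element $w$ of least Euclidean norm. Let $S=\{i\mid w_i\neq0\}$, and let $A$ be the matrix with columns $\nabla c_i(x^*)$, $i\in S$.

If $Av=0$, then replacing $w_S$ by $w_S+sv$ gives another multiplier for all small $|s|$, because no sign changes. Minimality at $s=0$ forces $w_S^tv=0$. Thus $w_S\in(\ker A)^\perp=\operatorname{range}A^t$, that is, $w_S=A^td$ for some $d\in\mathbb R^n$ (take $d=0$ if $S=\emptyset$). For $i\in S$ we have $c_i(x^*)=0$, and so

$$w_i\,c_i(x^*+d/k)=w_i^2/k+o(1/k)>0\quad\text{for all large }k.$$

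Hence a tail of the sequence $(x^*+d/k,\,w)$ satisfies (2) and (3). ∎

*Example 1.* Minimize $x$ subject to $-x\le0$, $-2x\le0$, and $x\le0$. The multipliers at the origin are the vectors $\mu\ge0$ with $\mu_1+2\mu_2-\mu_3=1$. The multiplier $(2,0,1)$ cannot satisfy (3), since this would require both $x<0$ and $x>0$. The least-norm multiplier is $w=(1/5,2/5,0)$. The two gradients on its support are linearly dependent, yet $A^td=w_S$ has the solution $d=-1/5$.

## 3. Global convergence of the augmented Lagrangian method

The following is Algorithm 1 of [2].

---

**Algorithm 1.** Safeguarded augmented Lagrangian method.

Fix $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, nonnegative tolerances $\varepsilon_k\to0$, and a box $B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$. Choose $\bar y^1=(\bar\lambda^1,\bar\mu^1)\in B$. For $k=1,2,\dots$ perform the following steps.

**Step 1.** Find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)\|\le\varepsilon_k$. Stop if this fails.

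**Step 2.** Set $y^k=(\lambda^k,\mu^k)$, where $\lambda^k=\bar\lambda^k+\rho_kh(x^k)$ and $\mu^k=(\bar\mu^k+\rho_kg(x^k))_+$.

**Step 3.** Set $V^k=(\mu^k-\bar\mu^k)/\rho_k$ and $r_k=\max\{\|h(x^k)\|,\|V^k\|\}$. Put $\rho_{k+1}=\rho_k$ if $k=1$ or $r_k\le\tau r_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

**Step 4.** Choose any $\bar y^{k+1}=(\bar\lambda^{k+1},\bar\mu^{k+1})\in B$.

---

**THEOREM 3.1** (see [2, Theorem 4.1 and Corollaries 4.2 and 4.8]). *Suppose that Algorithm 1, applied to* (P), *generates an infinite sequence, and that $\lim_{k\in K}x^k=x^*\in X$ for an infinite set $K\subset\mathbb N$. Then*

(a) *$x^*$ is a PAKKT point;*

(b) *if $x^*$ is PAKKT-regular, it is a KKT point;*

(c) *if $x^*$ is quasi-normal, then $\{y^k\}_{k\in K}$ is bounded and $x^*$ is a KKT point.*

*Proof.* Differentiating (1) and using Steps 1 and 2, we obtain

$$\nabla f(x^k)+\nabla c(x^k)y^k\to0.\tag{4}$$

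Let $M>0$ bound $\|\cdot\|_\infty$ on $B$. If $y_i^k\ne0$, Step 2 gives $\bar y_i^k=y_i^k-\rho_kc_i(x^k)$. If also $y_i^kc_i(x^k)\le0$, there is no cancellation in this difference. Therefore

$$y_i^k\neq0\ \text{ and }\ y_i^kc_i(x^k)\le0\quad\Longrightarrow\quad |y_i^k|+\rho_k|c_i(x^k)|=|\bar y_i^k|\le M.\tag{5}$$

It follows that $y^k\in Y$ for all large $k\in K$. Indeed, suppose that $g_j(x^*)<0$ and $\mu_j^k>0$ for infinitely many $k\in K$. Along these indices $V_j^k=g_j(x^k)\to g_j(x^*)<0$, and (5) bounds $\rho_k$. Step 3 then increases the penalty parameter only finitely often, so $r_k\le\tau r_{k-1}$ for all large $k$. This gives $V^k\to0$, a contradiction.

*Case 1: $\{y^k\}_{k\in K}$ is bounded.* By (4), any of its accumulation points is a multiplier at $x^*$. This proves (b) and (c), and Lemma 2.4 gives (a).

*Case 2: $\{y^k\}_{k\in K}$ is unbounded.* Pass to a subsequence on which $y^k\in Y$, $\delta_k=\|(1,y^k)\|_\infty\to\infty$, and $y^k/\delta_k\to u$. Then $u\in Y$ and $\|u\|_\infty=1$. Dividing (4) by $\delta_k$ gives $\nabla c(x^*)u=0$. By (5),

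$$y_i^kc_i(x^k)>0\quad\text{whenever}\quad|y_i^k|>M.\tag{6}$$

If $u_i\neq0$, then $|y_i^k|\to\infty$, so $u_i$, $y_i^k$, and $c_i(x^k)$ have the same nonzero sign for all large $k$. Hence a tail of the subsequence satisfies (2) and (3), which proves (a). The same signs show that $u$ violates quasi-normality, so this case cannot occur under the hypothesis of (c).

Finally, (6) says that $\nabla c(x^k)y^k\in K_+(x^k,\alpha_k,M/\delta_k)$ for a sufficiently small $\alpha_k\in(0,1/k]$. These vectors converge to $-\nabla f(x^*)$ by (4). PAKKT-regularity therefore gives $-\nabla f(x^*)\in K_+(x^*,0,0)$, which proves (b). ∎

## 4. Relations with earlier proofs

The two cases and the normalization by $\delta_k$ come from [2], as does the observation that a bounded safeguard cannot reverse the sign of a large multiplier. The proof above is simpler in three respects.

1. *Bounded multipliers.* The proof of [2, Lemma 2.6] invokes a Carathéodory-type lemma to obtain independent gradients. It then introduces a family of cones for each constraint and proves sign estimates on them. To show that the cones intersect, it applies the Mangasarian–Fromovitz condition to an auxiliary feasible set. Lemma 2.4 replaces these steps by the identity $(\ker A)^\perp=\operatorname{range}A^t$ and one expansion along a line. The least-norm theorem of [7] proves more, namely that the objective also decreases, in a setting with an abstract set constraint. None of that analysis is needed here.

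2. *Complementarity and signs.* The vanishing of inactive multipliers is usually proved separately for bounded and unbounded penalty parameters; see [2, Theorem 4.1] and [8, Lemma 3.2]. In [2] the signs are then obtained from a further limit computation. Here the two terms on the left of the identity in (5) give both facts, and equalities and inequalities are treated together.

3. *Constraint qualifications.* In [2], statements (b) and (c) pass through Theorems 2.4, 3.4, and 4.7 of that paper. Here they are read from (6), with the explicit choice $\beta_k=M/\delta_k$. Those three theorems have uses beyond Algorithm 1, and we neither use nor reprove them.

Every proof of (a) must establish Lemma 2.4, at least implicitly. Indeed, if $x^*$ has a multiplier $y^*$ and $B$ contains $y^*$, then the constant sequence $(x^k,\bar y^k)=(x^*,y^*)$ is a run of Algorithm 1. When $y^*\ne0$, this run violates (3), so a different sequence has to be constructed.

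## 5. Conclusions

The convergence theorem of [2] follows from two elementary facts. A multiplier estimate with the wrong sign is bounded by the safeguard. At a KKT point, the least-norm multiplier has the right signs along a ray from that point, for all sufficiently small steps. Together they give the PAKKT property of feasible accumulation points, the KKT property under PAKKT-regularity or quasi-normality, and bounded multiplier estimates under quasi-normality.
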